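\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xv}{{\bm x}}
\newcommand{\yv}{{\bm y}}
\newcommand{\zv}{{\bm z}}
\newcommand{\cv}{{\bm c}}

\title{A Coupling Proof of the Pairwise Distortion Bounds\\ for Quantization Error and Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected error of a random codebook indicates how well a source can be compressed, and its rate of decay defines an intrinsic dimension. Chen, Nuzman and Jalali recently bounded this error on both sides, using the pairwise distortion distribution (PDD) and an averaged conditional quantile. Their proof treats the two sides by separate estimates of a tail integral. We obtain both sides from one coupling and two observations: a minimum is at most any of its terms, and a quantile function is nondecreasing. The argument needs no finiteness assumption and gives a slightly smaller upper bound. It also shows that the upper PDD dimension equals the random codebook dimension, which it was known to bound.
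\end{abstract}

\section{Introduction}\label{sec:intro}

One way to measure the complexity of a continuous source is to ask how quickly its quantization error falls as the codebook grows \citep{zador1982}. In random codebook quantization (RCQ), the codewords are independent samples, here taken from the source itself. Large codebooks are costly to simulate, so it is useful to control their error through the distortion between just two samples. The law of this distortion is the pairwise distortion distribution (PDD).

\citet[Proposition~2]{nuzman2026} gave a PDD-based lower bound on the RCQ error. The main theorem of \citet[Theorem~1]{chen2026} pairs it with an upper bound. Their proof, the only one we know of for the full statement, writes the error as an averaged integral of $z^L$, where $z$ is a conditional tail probability and $L$ is the codebook size. For the lower bound it exchanges the order of integration and applies Jensen's inequality. For the upper bound it introduces the majorant
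\begin{equation}\label{eq:majorant}
z^L\le t^{L-1}z+(1-t^L)\mathbf 1\{z\ge t\},\qquad z,t\in[0,1],
\end{equation}
and evaluates the two resulting integrals.

That proof is already elementary. Our aim is to replace its two estimates by a single comparison that can be checked at sight. We construct three random variables whose means are the lower bound, the RCQ error and an upper bound, and which are ordered at every outcome. Neither Jensen's inequality nor \eqref{eq:majorant} is needed, and no integral is estimated.

Several ingredients have earlier sources. \citet[proof of Theorem~2]{elkayam2020} represent the best distortion in a random code as a quantile function evaluated at the smallest of $L$ uniform variables; see also \citet[Section~III]{elkayam2026}. They integrate by parts and split at a threshold, which gives an upper bound in terms of a different functional. Keeping one codeword in reserve is a familiar device for unbounded distortions \citep{berger1971}. The lower bound compares conditionally independent variables with independent ones having the same marginals, a type of comparison studied by \citet{shaked1977}. The step we have not seen elsewhere is to attach a separate source sample to each uniform variable and to encode the sample attached to the smallest one. This puts both bounds on the same probability space.

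The paper contributes the following.
\begin{itemize}
\item We prove the main theorem of \citet{chen2026} from the single display \eqref{eq:coupling}. The finiteness hypotheses are dropped, and the coefficient $1-t^L$ improves to $1-t^{L-1}$.
\item As an application, we give a self-contained proof of their comparison of dimensions and show that its last inequality is an equality.
\end{itemize}

\section{Codebook Quantization}\label{sec:RCQ}

Let $P_X$ be a probability distribution on a measurable space $\mathcal X$, and let $\rho:\mathcal X\times\mathcal X\to[0,\infty)$ be a measurable distortion. Draw a source point $\xv$ and codewords $\cv_1,\dots,\cv_L$ independently from $P_X$. The RCQ error is
\[
\mu_Q(L)=\E\Big[\min_{1\le\ell\le L}\rho(\xv,\cv_\ell)\Big].
\]
Expectations may be infinite. We use natural logarithms and the conventions $0\cdot\infty=0$, $0^0=1$ and $\log 0=-\infty$.

\begin{definition}[PDD, \citealp{nuzman2026}]\label{def:F}
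For $r\ge0$ and a fixed source point $\xv$, put $F(r;\xv)=\Prob_{\cv\sim P_X}(\rho(\xv,\cv)\le r)$. The PDD is the distribution function $F(r)=\E[F(r;\xv)]$, where $\xv\sim P_X$.
\end{definition}

Section~\ref{sec:bounds} states the bounds on $\mu_Q(L)$, and Section~\ref{sec:dimension} applies them to dimension. All proofs are in Section~\ref{sec:proofs}.

\section{PDD-based RCQ Bounds}\label{sec:bounds}

The upper bound involves the quantiles of $F(\cdot\,;\xv)$.

\begin{definition}[Averaged conditional quantile, \citealp{chen2026}]\label{def:G}
For $0\le q\le1$, put
\[
G(q;\xv)=\sup\{r\ge0:F(r;\xv)\le q\},\qquad G(q)=\E[G(q;\xv)],
\]
where an empty supremum is $0$.
\end{definition}

The function $G(q;\xv)$ is nondecreasing in $q$. It is jointly measurable, since rational $r$ suffice in the supremum.

\begin{theorem}[RCQ bounds]\label{thm:main}
For every integer $L\ge1$ and every $t\in[0,1]$,
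\begin{equation}\label{eq:main}
\int_0^\infty(1-F(r))^L\,dr\;\le\;\mu_Q(L)\;\le\;t^{L-1}\mu_Q(1)+(1-t^{L-1})\,G(1-t).
\end{equation}
In particular, since $1-t^{L-1}\le1-t^L$,
\begin{equation}\label{eq:original}
\mu_Q(L)\le\inf_{t\in[0,1]}\big[t^{L-1}\mu_Q(1)+(1-t^L)\,G(1-t)\big].
\end{equation}
\end{theorem}

Theorem~1 of \citet{chen2026} consists of the first inequality in \eqref{eq:main} together with \eqref{eq:original}, under finiteness assumptions on $\int_0^\infty(1-F(r))\,dr$ and $G$.

Each side of \eqref{eq:main} has a direct meaning. The left side is the mean of the smallest distortion when every codeword is compared with its own independent source point. On the right, we keep the first codeword in reserve and use it only if the other $L-1$ all miss the best fraction $1-t$ of the distribution.

For $0<t<1$, neither weight on the right can be lowered with the other held fixed. To see this, let $P_X$ be uniform on the standard basis of $\Real^n$ and let $\rho(\xv,\yv)=\|\xv-\yv\|_\infty$. Then $\mu_Q(L)=(1-1/n)^L$, and $G(q)=1$ for $1/n\le q<1$. Thus $\mu_Q(L)$, $\mu_Q(1)$ and $G(1-t)$ all tend to $1$ as $n\to\infty$, so the weights must sum to at least $1$.

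The same coupling shows that $G$ controls the error from below as well.

\begin{corollary}\label{cor:sandwich}
For $L\ge2$ and $0<q<1$,
\[
\tfrac14\,G(1/L)\;\le\;\mu_Q(L)\;\le\;G(q)+e^{-(L-1)q}\mu_Q(1).
\]
\end{corollary}

\section{PDD dimension}\label{sec:dimension}

Now take $\mathcal X=\Real^n$ and $\rho(\xv,\yv)=\|\xv-\yv\|_p^\nu$, where $1\le p\le\infty$ and $\nu>0$. We assume $\mu_Q(1)<\infty$, or equivalently $\E\|\xv\|_p^\nu<\infty$. Otherwise every finite codebook has infinite error, and the quantization dimensions below are undefined.

Let $\mu_O(L)$ be the infimum of the expected distortion over codebooks of size $L$. Write $H$ for Shannon entropy and $R(D)=\inf\{I(\xv;\yv):\E\rho(\xv,\yv)\le D\}$ for the rate-distortion function. Floors of vectors are taken coordinatewise.

\begin{definition}[Calibrated dimensions]\label{def:dim}
The lower and upper PDD dimensions, the information and rate-distortion dimensions, and the optimal and random quantization dimensions are, respectively,
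\begin{align*}
\underline d_Q(X)&=\nu\lim_{r\to0}\frac{\log F(r)}{\log r}, &
\overline d_Q(X)&=\nu\lim_{q\to0}\frac{\log q}{\log G(q)},\\
d_I(X)&=\lim_{m\to\infty}\frac{H(\lfloor m\xv\rfloor)}{\log m}, &
d_U(X)&=\nu\lim_{D\to0}\frac{R(D)}{\log(1/D)},\\
d_O(X)&=\nu\lim_{L\to\infty}\frac{\log L}{\log(1/\mu_O(L))}, &
d_Q(X)&=\nu\lim_{L\to\infty}\frac{\log L}{\log(1/\mu_Q(L))}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:dim}
If the limits in Definition~\ref{def:dim} exist, then
\[
\underline d_Q(X)\le d_I(X)=d_U(X)\le d_O(X)\le d_Q(X)=\overline d_Q(X).
\]
For the last equality it is enough that $\overline d_Q(X)$ exists; the existence of $d_Q(X)$ then follows.
\end{theorem}

\citet[Theorem~3]{chen2026} prove this chain with $d_Q(X)\le\overline d_Q(X)$ as its last link, by finding the asymptotics of the infimum in \eqref{eq:original}. Corollary~\ref{cor:sandwich} replaces that analysis and gives equality. The other links are classical. The first compares correlation dimension with information dimension \citep{grassberger1983}, and the second is due to \citet{kawabata1994}. We include standard arguments for them to keep the proof self-contained.

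\section{Conclusion}

The two PDD-based bounds follow by taking expectations in one pointwise comparison. This comparison also sharpens the upper bound and identifies the upper PDD dimension with the RCQ dimension. Thus the exponent of $G$ near zero, when it exists, gives the exact decay exponent of the RCQ error.

\section{Detailed Proofs}\label{sec:proofs}

The whole proof of the main theorem is in Section~\ref{sec:proof-main}. The other two subsections concern its application to dimension.

\subsection{Proof of Theorem~\ref{thm:main}: both bounds from one coupling}\label{sec:proof-main}

We use inverse transform sampling: for fixed $\xv$ and $U$ uniform on $(0,1)$,
\begin{equation}\label{eq:inverse}
G(U;\xv)\ \text{ has distribution function }\ F(\cdot\,;\xv).
\end{equation}
Indeed, $F(\cdot\,;\xv)$ is nondecreasing and right-continuous, so $U<F(r;\xv)$ implies $G(U;\xv)\le r$, which implies $U\le F(r;\xv)$.

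Draw $\xv_1,\dots,\xv_L$ from $P_X$ and $U_1,\dots,U_L$ uniformly from $(0,1)$, all independently. Let $J$ be the index of the smallest $U_\ell$. Since $J$ depends only on the $U_\ell$, the point $\xv_J$ has law $P_X$ and is independent of $(U_1,\dots,U_L)$. Let $A$ be the event that $U_2,\dots,U_L$ all exceed $1-t$, so that $\Prob(A)=t^{L-1}$. We always have $U_J\le U_1$, and outside $A$ we have $U_J\le1-t$. Therefore
\begin{equation}\label{eq:coupling}
\min_{\ell}G(U_\ell;\xv_\ell)\;\le\;G(U_J;\xv_J)\;\le\;
\begin{cases}
G(U_1;\xv_J)&\text{on }A,\\
G(1-t;\xv_J)&\text{outside }A.
\end{cases}
\end{equation}
By \eqref{eq:inverse}, the means of these three terms are the three terms of \eqref{eq:main}:
\begin{itemize}
\item The left term is the minimum of $L$ independent variables with distribution function $F$. Its mean is $\int_0^\infty(1-F(r))^L\,dr$.
\item The middle term equals $\min_\ell G(U_\ell;\xv_J)$. Given $\xv_J$, this is the minimum of $L$ independent variables with distribution function $F(\cdot\,;\xv_J)$. Its mean is $\mu_Q(L)$.
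\item In the right term, $A$, $U_1$ and $\xv_J$ are independent. Its mean is $t^{L-1}\mu_Q(1)+(1-t^{L-1})G(1-t)$. \qed
\end{itemize}

\subsection{Proof of Corollary~\ref{cor:sandwich}: two-sided quantile bound}

The event $U_J\ge1/L$ is independent of $\xv_J$ and has probability $(1-1/L)^L\ge1/4$. On this event the middle term of \eqref{eq:coupling} is at least $G(1/L;\xv_J)$, which gives the lower bound. For the upper bound, put $t=1-q\le e^{-q}$ in \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:dim}: comparison of dimensions}

We omit the argument $X$. For $\xv$ in the support of $P_X$, we have $F(r;\xv)>0$ for all $r>0$. Hence $\min_{\ell\le L}\rho(\xv,\cv_\ell)\to0$ almost surely, and $\mu_Q(L)\to0$ by dominated convergence. Corollary~\ref{cor:sandwich} then gives $G(q)\to0$ as $q\to0$.

\emph{The equality $d_Q=\overline d_Q$.}
Let $a=\nu/\overline d_Q=\lim_{q\to0}\log G(q)/\log q\in[0,\infty]$, and put $q_L=(\log L)^2/(L-1)$. For large $L$, Corollary~\ref{cor:sandwich} gives
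\[
\tfrac14\,G(1/L)\le\mu_Q(L)\le2\max\big\{G(q_L),\;L^{-\log L}\mu_Q(1)\big\}.
\]
Take logarithms and divide by $\log(1/L)$. Since $\log q_L/\log(1/L)\to1$, the outer expressions tend to $a$ and to $\min\{a,\infty\}=a$. So $d_Q$ exists and equals $\nu/a=\overline d_Q$.

\emph{The inequalities $d_U\le d_O\le d_Q$.}
For large $L$ we have $\mu_O(L)\le\mu_Q(L)<1$, so $0\le d_O\le d_Q$. If $d_O<s<\infty$, then $\mu_O(L)<L^{-\nu/s}$ for large $L$. The output of a quantizer with $L$ codewords has entropy at most $\log L$. Hence $R(L^{-\nu/s})\le\log L$, which gives $d_U\le s$.

\emph{The inequality $\underline d_Q\le d_I$.}
Write $H_m=H(\lfloor m\xv\rfloor)$, $D_m=(n/m)^\nu$ and $\pi_k=\Prob(\lfloor m\xv\rfloor=k)$ for $k\in\mathbb Z^n$. Two points in the same cube of side $1/m$ have distortion at most $D_m$. By this and the weighted arithmetic--geometric mean inequality,
\[
F(D_m)\ge\sum_k\pi_k^2\ge e^{-H_m}.
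\]
Thus $\nu\log F(D_m)/\log D_m\le H_m/\log(m/n)$ for $m>n$. Let $m\to\infty$.

\emph{The equality $d_I=d_U$.}
The choice $\yv=\lfloor m\xv\rfloor/m$ shows that $R(D_m)\le H_m$. Conversely, let $\yv$ satisfy $\E\rho(\xv,\yv)\le D_m$, and put $\zv=\lfloor m\xv\rfloor-\lfloor m\yv\rfloor$. Then $\|\zv\|_\infty\le1+m\|\xv-\yv\|_p$, so $\E\|\zv\|_\infty^\nu\le2^\nu(1+n^\nu)$. Nonnegativity of relative entropy gives
\[
H(\zv)\le\E\|\zv\|_\infty^\nu+\log\sum_{k\in\mathbb Z^n}e^{-\|k\|_\infty^\nu}\le K,
\]
where $K<\infty$ depends only on $n$ and $\nu$. Since $\yv$ and $\zv$ determine $\lfloor m\xv\rfloor$,
\[
H_m=I(\lfloor m\xv\rfloor;\yv)+H(\lfloor m\xv\rfloor\mid\yv)\le I(\xv;\yv)+K.
\]
Therefore $R(D_m)\le H_m\le R(D_m)+K$. Divide by $\log m$ and use $\log(1/D_m)/\log m\to\nu$. \qed

\end{document}
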